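\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.05in]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Lip}{\Theta_{\mathrm{Lip}}}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Learning the efficient price from an order flow of fixed intensity:\\
minimax exponents in the Brownian Cox model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the model of Delattre, Robert and Rosenbaum, the intensity of the order flow is an unknown
function of the position of a Brownian efficient price within the tick. Their estimator requires this
intensity to diverge. When it stays fixed, the best available price is the conditional mean computed by an
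oracle who knows the model. We determine how fast this price can be learned from the times, types and best bids
of $n$ orders, for unknown intensities bounded above and below and an unknown constant volatility.
If the total intensity is a Lipschitz function of the position, the minimax excess quadratic risk is
$n^{-2/3}$, up to a logarithmic factor. The oracle price is learned up to an additive constant with risk
$n^{-1+o(1)}$, without any smoothness. Yet the intensity function itself cannot be estimated at any polynomial rate,
in the minimax sense.
\end{abstract}

\section{Introduction}

\subsection{How well can the efficient price be known?}

The quotes of a large tick asset locate its price only up to one tick. Delattre, Robert and Rosenbaum
\cite{DRR} proposed to read the missing fraction from the order flow. In their model, the efficient price $P_t$
is a Brownian motion and limit orders are posted at the price $\lfloor P_t\rfloor$ with intensity
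$\mu h(P_t-\lfloor P_t\rfloor)$, where the \emph{response function} $h$ is increasing and unknown. They estimate
$h$ on $[0,T]$, invert it, and recover the price at rate $\sqrt T$, provided that
$\mu/T^{5/2+\varepsilon}\to\infty$.

Under this condition, the number of orders per price move grows much faster than the number of price moves.
A market participant who collects a longer history is in the opposite situation, since the intensity
stays the same. The price can then no longer be recovered exactly. At the $n$-th order, an oracle who knows
the model would use the conditional mean $\Pi_n$ of the price given the observations. The question is how quickly
someone who does not know the model can catch up with this oracle.

We answer this question, allowing several types of orders, on the bid and ask sides, which may interact.
The best bid is recorded at each order, the volatility is an unknown constant, and the unknown intensities are
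bounded above and below. We obtain three results.
\begin{itemize}
\item If the total intensity is a Lipschitz function of the position in the tick alone, the minimax
quadratic risk for $\Pi_n$ lies between $cn^{-2/3}$ and $Cn^{-2/3}\log^2n$ (Theorem \ref{thprice}).
\item Without any smoothness or monotonicity, $\Pi_n$ is estimated up to an additive constant with
quadratic risk $n^{-1+o(1)}$ (Theorem \ref{thmicro}). The changes of the oracle price are thus learned almost
at the parametric rate.
\item No estimator of $h$ converges in $L^2$ at a polynomial rate uniformly over a class of
$\mathcal C^1$ increasing response functions (Theorem \ref{thh}).
\end{itemize}
So at fixed intensity, the price is much easier to learn than the response function. These results concern
statistical risk: one step of our procedure averages over a very large finite set of models, and we do not claim
that it can be computed efficiently.

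\subsection{Ideas behind the estimator}

Since $P$ is a martingale, $\Pi_n$ is the long run forecast of the best bid plus a constant $m$, which we call
the \emph{offset}. Pricing by a long run forecast is a classical idea, see Hasbrouck \cite{Ha}, and following
Stoikov \cite{St} we call this forecast the \emph{micro-price}. It depends only on the law of the observations.
We show that the family of all such laws has subpolynomial entropy. The micro-price is then estimated with the
averaging device of Yang and Barron \cite{YB}, in the form given to it for hidden Markov models by Han, Jiang and Wu
\cite{HJW}.

The offset is the harder part. We estimate it from triples of orders close to a change of the quotes, on
logarithmically many time scales. The exponent $2/3$ can be guessed as follows. A shift of the tick grid by $\delta$ changes $m$
by $\delta$, and it can be disguised by a Lipschitz modification of $h$ on a width $\sqrt\delta$. Only pairs of orders
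less than $\delta$ apart in time see the difference. There are about $n\delta$ of them and each one carries an information
$\delta^2$, so the shift becomes visible when $n\delta^3\approx1$.

To our knowledge, no rate was available for the efficient price at fixed intensity with an unknown response function.
Derchu \cite{De} studies the filter of a related model with a known intensity function. Sfendourakis \cite{Sf}
proposes a maximum likelihood estimator for order books driven by a hidden Brownian price, and checks its convergence
numerically. Nonparametric filters are estimated in \cite{DGL} for finitely many hidden states, by plugging in
estimates of the emission laws. The contrast between a parameter which is hard to estimate and a Bayes rule which is
easy to estimate is known for Gaussian mixtures \cite{GV,JZ}. Finally, temporal correlations are used in \cite{Gr} to
identify a scenery observed along a Brownian path.

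\subsection{Organization of the paper}

Section \ref{mod} sets out the model, and Section \ref{prop} gives two properties of the order flow.
The estimators are built in Section \ref{stat} and their rates are stated in Section \ref{rates}. The theorem on the
efficient price is in Section \ref{price}. We conclude in Section \ref{conclu}, and Section \ref{proofs} contains the proofs.

\section{The model}\label{mod}

\subsection{Description of the model}

As in \cite{DRR}, the tick is one and $P_t=P_0+\sigma W_t$, where $W$ is a Brownian motion and $P_0$ is independent of $W$ and
uniform on $[0,1)$. We set $Y_t=P_t-\lfloor P_t\rfloor$.

Orders arrive at times $\tau_1<\tau_2<\dots$ and have types $I_k\in\{1,\dots,d\}$, for instance limit or market orders on
either side. We put $\tau_0=0$ and take $I_0$ uniform and independent of $P$. Conditionally on the path of $P$,
orders of type $j$ arrive with intensity
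$$\lambda_{ij}(Y_t)$$
when the last order had type $i$. The model of \cite{DRR} is the case $d=1$, $\lambda_{11}=\mu h$. Write
$$B_k=\lfloor P_{\tau_k}\rfloor,\qquad U_k=Y_{\tau_k},\qquad Z_k=(\tau_k-\tau_{k-1},\,B_k-B_{k-1},\,I_k).$$
We observe $D_n=(I_0,Z_1,\dots,Z_n)$. Thus we use the best bid at every order, whereas \cite{DRR} use it only at the time
where the price is estimated. The parameter $\theta=(\sigma,(\lambda_{ij}))$ is unknown. We fix a known constant $K\ge4d$.

\paragraph{Assumption A1: Bounded intensities}
The functions $\lambda_{ij}$ are measurable with values in $[1/K,K]$, and $\sigma\in[1/K,K]$.

\paragraph{Assumption A2: Total flow}
The function $\lambda=\sum_j\lambda_{ij}$ does not depend on $i$ and is $K$-Lipschitz on $[0,1)$.

\medskip
We denote by $\Theta$ the set of parameters satisfying A1, and by $\Lip$ the subset satisfying A2 as well.
For the lower bounds we use
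$$\mathcal H=\Big\{h\in\mathcal C^1[0,1]:\ \int_0^1h=1,\ \ \tfrac12\le h'\le\tfrac32\Big\}.$$
These functions satisfy Assumption H1 of \cite{DRR} and take values in $[1/4,7/4]$. We view $\mathcal H$ as a subset of $\Lip$ by
setting $\sigma=1$ and $\lambda_{ij}=h/d$. The types then carry no information.

Throughout, $c$ and $C$ are positive constants which depend only on $d$ and $K$ and may change between occurrences,
$n$ is larger than such a constant, and
$$\ell_n=\sqrt{\log n\,\log\log n},\qquad\text{so that }e^{C\ell_n}=n^{o(1)}.$$

\subsection{The oracle price}

The oracle price is $\Pi_n=\E_\theta[P_{\tau_n}\mid D_n]$. The excess risk of an estimator $\tilde P_n$, that is a function of $D_n$, is
$$\mathcal R_\theta(\tilde P_n)=\E_\theta[(\tilde P_n-P_{\tau_n})^2]-\E_\theta[(\Pi_n-P_{\tau_n})^2]
=\E_\theta[(\tilde P_n-\Pi_n)^2].$$

\section{Properties of the order flow}\label{prop}

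\subsection{Martingale property}

Let $\mathcal F_t$ be generated by $I_0$, the price and the orders up to time $t$.

\begin{proposition}\label{mart}
Under A1, $(U_k,I_k)$ is a Markov chain whose transition density lies between $c$ and $C$. Let $m=m_\theta$ be the mean of
$U_k$ under its invariant law. For $k\ge0$ and $r\ge1$,
\begin{equation}\label{forecast}
\big|\E_\theta[B_{k+r}-B_k\mid\mathcal F_{\tau_k}]-(U_k-m)\big|\le e^{-cr},\qquad
\E_\theta[(B_{k+r}-B_k)^2\mid\mathcal F_{\tau_k}]\le Cr.
\end{equation}
Moreover $\E_\theta[(\Pi_n-P_{\tau_n})^2]\ge c$. If A2 also holds, then $m=\int_0^1y\lambda(y)dy/\int_0^1\lambda(y)dy$.
\end{proposition}

In particular, no estimator of $P_{\tau_n}$ is consistent, which is why we measure the excess risk. By \eqref{forecast},
the micro-price is
$$X_n=\lim_{r\to\infty}\E_\theta[B_{n+r}\mid D_n]=\Pi_n-m.$$

\subsection{Entropy property}

The set $\Theta$ is not compact in any $L^p$ space, but the order flow distinguishes few of its elements.

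\begin{proposition}\label{entropy}
The set $\Theta$ can be partitioned into at most $\exp(e^{C\ell_n})$ cells such that, for two parameters in the same cell,
the laws of $D_{2n}$ are at total variation distance at most $C/n$.
\end{proposition}

\section{Estimating the micro-price and the offset}\label{stat}

\subsection{The micro-price}

Let $\Theta_n$ contain one parameter from each cell of Proposition \ref{entropy}. Let $\bar\E$ be the expectation in the
model where $\theta$ is first drawn uniformly from $\Theta_n$, and set
$$\varphi_k(D_k)=\bar\E[U_k-m_\theta\mid D_k].$$
We apply this function to the last $k$ orders, $D_{n,k}=(I_{n-k},Z_{n-k+1},\dots,Z_n)$, and average over $k$:
$$\hat X_n=B_n+\frac1n\sum_{k=1}^n\varphi_k(D_{n,k}).$$

\subsection{The offset}

The estimator of $m$ is explicit. Put $\rho=2dK$ and $T=n/\rho$. For $e\in\{-1,0,1\}$ and two weights $f_1,f_2$, let
$$S_e(f_1,f_2)=\frac1T\sum_{1\le i<j<k,\ \tau_k\le T}f_1(\tau_j-\tau_i)f_2(\tau_k-\tau_j)\,
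\mathbb I_{\{B_j=B_i+1,\ B_k=B_j+e\}}.$$
We use the weights
$$\omega_\beta(s)=\beta e^{-\beta^2s/2},\qquad\tilde\omega(s)=(s-1)e^{-s/2},\qquad
\omega_{\alpha,\beta}=\sum_{k\ge0}(-1)^k\omega_{\beta+k\alpha},$$
and the ratios
$$\hat A=\frac{S_1(\tilde\omega,\omega_1)}{S_1(\omega_1,\omega_1)},\qquad
\hat A(\beta)=\frac{S_{-1}(\tilde\omega,\omega_{\beta-1})}{S_{-1}(\omega_1,\omega_{\beta-1})},\qquad
\hat Q_k(\alpha,\beta)=\frac{S_0(\omega_\alpha,\omega_{\alpha,k\beta})}{S_0(\omega_\alpha,\omega_{\alpha,\beta})}.$$
A ratio with a random denominator is always projected onto $[0,2K]$, and set to $0$ if the denominator vanishes. Define
$$\hat\Delta(\alpha,\beta)=\frac{3(2\beta-\alpha)\hat Q_2(\alpha,\beta)-2(4\beta-\alpha)\hat Q_4(\alpha,\beta)-(\beta-\alpha)}{\alpha\beta}.$$
The scales are $\alpha_j=4^{-j}n^{1/9}$ and $\beta_j=2^jn^{1/9}$, so that $\alpha_j\beta_j^2=n^{1/3}$. Let $J$ be the first index
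with $\alpha_J<K\log n$, and
$$\hat u_+=\hat A-\frac1{\beta_0}\int_{\beta_0}^{2\beta_0}\hat A(\beta)d\beta+\frac{\log2}{\beta_0}
+\sum_{j=0}^{J-1}\hat\Delta(\alpha_j,\beta_j).$$
This estimates $m/\sigma$. The first three terms would suffice if $\lambda$ were constant near zero, and the sum corrects for
its variations, one scale at a time. The same formula applied to $(-B_k)$ gives an estimator $\hat u_-$ of $(1-m)/\sigma$. We set
$$\hat m_n=\frac{\hat u_+}{\hat u_++\hat u_-}$$
if $\tau_n>T$, and $\hat m_n=1/2$ otherwise. This is a function of $D_n$, and it requires no estimate of $\sigma$.

\section{Rates for the micro-price, the offset and the response function}\label{rates}

In the statements below, the infima are taken over all estimators based on $D_n$.

\begin{theorem}\label{thmicro}
Under A1,
$$\sup_{\theta\in\Theta}\E_\theta[(\hat X_n-X_n)^2]\le\frac{e^{C\ell_n}}n.$$
If $d\ge2$, then $\inf_{\tilde X}\sup_{\theta\in\Lip}\E_\theta[(\tilde X-X_n)^2]\ge c/n$.
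\end{theorem}

The offset cancels in differences. Hence, for $n/2\le k\le n$, $\hat X_n-\hat X_k$ estimates the price change $\Pi_n-\Pi_k$ with
quadratic risk $n^{-1+o(1)}$.

\begin{theorem}\label{thoffset}
Under A1 and A2,
$$\sup_{\theta\in\Lip}\E_\theta[(\hat m_n-m)^2]\le Cn^{-2/3}\log^2n.$$
Moreover, $\inf_{\tilde m}\sup_{h\in\mathcal H}\E_h[(\tilde m-m)^2]\ge cn^{-2/3}$.
\end{theorem}

For the response function itself, the situation is very different.

\begin{theorem}\label{thh}
We have $\displaystyle\inf_{\tilde h}\sup_{h\in\mathcal H}\E_h\int_0^1(\tilde h-h)^2\ge e^{-C\ell_n}$.
\end{theorem}

\section{Estimation of the efficient price}\label{price}

Our estimator of the efficient price is $\hat P_n=\hat X_n+\hat m_n$. The following theorem is the main result.

\begin{theorem}\label{thprice}
Under A1 and A2,
$$cn^{-2/3}\le\inf_{\tilde P_n}\sup_{h\in\mathcal H}\mathcal R_h(\tilde P_n)
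\le\sup_{\theta\in\Lip}\mathcal R_\theta(\hat P_n)\le Cn^{-2/3}\log^2n.$$
\end{theorem}

The lower bound already holds for a single flow with an increasing response function, a known volatility and a known mean intensity.
In the upper bound, the oracle uses all the flows and their dependence. The authors of \cite{DRR} ask how the bid and ask
sides should be combined, and how a dependence between them can be handled. For flows satisfying A1 and A2,
$\hat P_n$ combines them in an asymptotically optimal way.

\section{Conclusion}\label{conclu}

Under A1 and A2, learning the oracle price requires neither a diverging intensity nor a good estimate of the response function.
The main cost of not knowing the model comes from a single number, the mean distance between the price and the best bid
at order times.

We have not determined the exact power of the logarithm in Theorem \ref{thprice}, nor whether the factor $e^{C\ell_n}$ in
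Theorem \ref{thmicro} can be reduced. It would also be useful to reach these rates with a fast algorithm, and to allow
stochastic volatility or intensities which vanish.

\section{Proofs}\label{proofs}

We write $g_v$ for the centered Gaussian density of variance $v$, and $H^2=\int(\sqrt p-\sqrt q)^2$ for the squared Hellinger
distance. Recall that $\TV\le H$, that $H^2\le\min(\KL,2\TV)$, and that $H^2$ is subadditive on product measures.
The lower bounds use the elementary inequality
\begin{equation}\label{two}
\E_0[|\tilde\psi-\psi_0|^2]+\E_1[|\tilde\psi-\psi_1|^2]\ge\frac12\int|\psi_0-\psi_1|^2\,d(\PP_0\wedge\PP_1),
\end{equation}
valid for any functions $\tilde\psi,\psi_0,\psi_1$ of the data with values in a Hilbert space.

We construct the order flow by thinning. Let $t_1<t_2<\dots$ be an independent Poisson process of rate $\rho=2dK$, with $t_0=0$ and
gaps $s_k=t_{k+1}-t_k$. If the current type is $i$, the point $t_k$ becomes an order of type $j$ with probability
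$\lambda_{ij}(Y_{t_k})/\rho$, and it is discarded otherwise. Each point is kept with conditional probability between $1/(2K^2)$
and $1/2$. Hence, outside an event of probability $e^{-cn}$, the first $N=\lceil8K^2n\rceil$ points contain $2n$ orders, and $\tau_n>T$.

\subsection{Proof of Proposition \ref{mart}}

Given $\mathcal F_{\tau_{k-1}}$, with $(U_{k-1},I_{k-1})=(y,i)$, the density of $(Z_k,U_k)$ at $(s,b,j,y')$ is
$$q=g_{\sigma^2s}(b+y'-y)\,\lambda_{ij}(y')\,
\E\Big[e^{-\int_0^s\sum_{j'}\lambda_{ij'}(Y_u)du}\,\Big|\,P_0=y,\ P_s=b+y'\Big].$$
Therefore
\begin{equation}\label{kernel}
K^{-1}e^{-dKs}\le q/g_{\sigma^2s}(b+y'-y)\le Ke^{-s/K}.
\end{equation}
In particular, all the laws of $D_n$ are equivalent. The upper bound on the transition density follows from
$\sum_bg_v(b+u)\le1+g_v(0)$, and the lower bound from restricting to $s\in[1,2]$, $b=0$. By Doeblin's theorem,
$|\E[U_{k+r}\mid\mathcal F_{\tau_k}]-m|\le e^{-cr}$. Since $\E[\tau_{k+r}-\tau_k\mid\mathcal F_{\tau_k}]\le Kr$, optional stopping shows
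that $P_{\tau_{k+r}}-P_{\tau_k}$ has conditional mean zero and conditional variance at most $Cr$. This gives \eqref{forecast}.

By \eqref{kernel}, the event $\mathcal A_n=\{1\le\tau_n-\tau_{n-1}\le2,\ B_n=B_{n-1}\}$ has probability at least $c$. On this event, the
density of $U_n$ given $D_n$ is at most $C$, so its conditional variance is at least $c$. Finally, under A2, $(U_k)$ has
transition density $G(y,y')\lambda(y')$, where $G$ is symmetric by time reversal of the Brownian bridge. Its invariant density is
thus proportional to $\lambda$. \qed

\subsection{Proof of Proposition \ref{entropy}}

Set $L=\log n$, $\eta=e^{-\ell_n}$ and $p=\lceil3L/\ell_n\rceil$. Then $\eta^p\le n^{-3}$ and $L^p\le e^{C\ell_n}$.
We enlarge the observation: for each of the first $N$ Poisson points we record its time, the integer part of the price, and its
label, which is either a type or ``discarded''. It suffices to compare the laws of this larger observation.

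Changing $\sigma$ by at most $n^{-2}$ changes the law of $(P_{t_k})_{k\le N}$ given the times by at most $C/n$ in total variation.
We cut $[1/K,K]$ into intervals of length $n^{-2}$, and are left to compare two families $(\lambda_{ij})$ and $(\lambda'_{ij})$ for the same $\sigma$.

\paragraph{Step 1: clusters.}
Outside an event of probability $C/n$, the gaps $s_0,\dots,s_{N+p}$ lie in $[n^{-2},L]$ and no $p$ consecutive ones are smaller than $\eta$.
We condition on such times. Cutting the sequence $t_0,t_1,\dots$ at the gaps of length at least $\eta$, we cover $t_0,\dots,t_N$ by
clusters of at most $p$ points.

Consider a cluster of $l$ points. Let $x$ be the price at the preceding point, reduced to $[0,1)$ by an integer translation.
Given the past, the joint density of the labels of the cluster, of its integer parts $b_1,\dots,b_l$, and of the price $x'$ at the
following point is
$$F_\lambda(x,x',v)=\int_{\prod_k[b_k,b_k+1)}g_{v_0}(y_1-x)\prod_{k=1}^{l-1}g_{v_k}(y_{k+1}-y_k)\ g_{v_l}(x'-y_l)
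\prod_{k=1}^le_k(y_k)\,dy.$$
Here the $v_k$ are the gaps multiplied by $\sigma^2$, and $e_k(y)\in[0,1]$ is the probability of the $k$-th label when the price is $y$.
We consider $F_\lambda$ on the domain
$$x\in[0,1],\quad|x'|\le L^2,\quad|b_k|\le L^2,\quad v_k\in[(Kn)^{-2},K^2L],\quad v_0,v_l\ge\eta/K^2.$$
There are at most $(CL^2)^p\le e^{C\ell_n}$ choices of the discrete variables, namely $l$, the current type, the labels and the $b_k$.
Since $\sum_kv_k\le CL^{3/2}$, the variables $x'$ and $b_k$ leave the domain with probability at most $n^{-2}$.
For the cluster containing $t_0$, the factor $g_{v_0}(y_1-x)$ is deleted, $b_1=0$ and $e_1=1$. Everything below applies to it as well.

Suppose that
\begin{equation}\label{close}
|F_\lambda-F_{\lambda'}|\le n^{-3}\quad\text{on the domain, for all the discrete variables.}
\end{equation}
The two conditional laws attached to a cluster are then within $Cn^{-2}$ in total variation. Now replace $\lambda$ by $\lambda'$ in one
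cluster at a time. Two consecutive laws in this sequence agree before that cluster. They also have the same conditional law after it,
given the earlier observations and $x'$. So they are within $Cn^{-2}$, and the sum over all clusters is at most $C/n$.

\paragraph{Step 2: counting.}
It remains to split the families $(\lambda_{ij})$ into $\exp(e^{C\ell_n})$ classes on which \eqref{close} holds. We use the classical
counting of Taylor coefficients \cite{KT}. For $v>0$, $u\in\R$, and complex $v',z$ with $|v'-v|\le v/2$ and $|z|\le K\sqrt v$, we have
$\mathrm{Re}(1/v')\ge2/(3v)$ and $|v'|\ge v/2$. Hence
$$|g_{v'}(u)|\le\sqrt3\,g_{3v/2}(u),\qquad|g_{v'}(u+z)|\le Cv^{-1/2}.$$
Around a point of the domain, take the polydisc with radii $\sqrt\eta$ in $x,x'$ and $v_k/2$ in $v_k$. On it, $F_\lambda$ is holomorphic.
Applying the second bound to the two outer Gaussian factors and the first bound to the others, we get
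$|F_\lambda|\le C^p/\eta\le n$.

The domain is covered by at most $\eta^{-1}(CL)^{p+3}$ such polydiscs with halved radii. In coordinates where a polydisc has unit
radii, the Taylor coefficients of $F_\lambda$ are bounded by $n$, by Cauchy's inequality. Keep those of degree less than $10L$ in each of
the at most $p+3$ variables, and round them to multiples of $n^{-4}$. On the halved polydisc, the total error is at most
$$n(p+3)2^{p+3}2^{-10L}+2^{p+3}n^{-4}\le n^{-3}/2.$$
Two families with the same rounded coefficients therefore satisfy \eqref{close}. The number of coefficients is at most
$$e^{C\ell_n}\,\eta^{-1}(CL)^{p+3}\,(10L+1)^{p+3}\le e^{C\ell_n},$$
and each one takes at most $3n^5$ values. \qed

\subsection{Proofs of Theorem \ref{thmicro} and Theorem \ref{thh}}

\paragraph{Upper bound in Theorem \ref{thmicro}.}
Take $r=\lceil C\log n\rceil$ such that the first error in \eqref{forecast} is at most $1/n$. By the Cauchy--Schwarz inequality,
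for any two laws and any random variable $\xi$,
\begin{equation}\label{cs}
(\E_0\xi-\E_1\xi)^2\le2H^2(\PP_0,\PP_1)\,(\E_0\xi^2+\E_1\xi^2).
\end{equation}

First let $\theta\in\Theta_n$. Let $\bar p$ be the density of the observations under $\bar\E$, and
$$\mathcal K_k=\E_\theta\log\frac{p_\theta(D_k\mid U_0)}{\bar p(D_k)}.$$
This sequence is nonnegative and nondecreasing. Since $\bar p\ge p_\theta/|\Theta_n|$, it is bounded by $\log|\Theta_n|$ plus the mutual
information of $U_0$ and $D_k$. By the Markov property, the latter is at most the mutual information of $U_0$ and $(I_0,Z_1,U_1)$, which is
at most $\E_\theta\log(q/\bar q)$ for any fixed probability density $\bar q$. Take $\bar q$ proportional to $e^{-s-|b|}$.
By \eqref{kernel}, and since $\tau_1$ has a bounded density, this expectation is at most $C$. Hence $\mathcal K_k\le e^{C\ell_n}$ for all $k$.

Let $\varphi_k^\theta(U_0,D_k)=\E_\theta[U_k-m\mid U_0,D_k]$. By \eqref{forecast}, $\varphi^\theta_k$ and $\varphi_k$ are within $1/n$ of
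$\E_\theta[\xi\mid U_0,D_k]$ and $\bar\E[\xi\mid D_k]$, where $\xi=B_{k+r}-B_k$. By the chain rule, the expected divergence between the
corresponding conditional laws of $(Z_{k+1},\dots,Z_{k+r})$ is $\mathcal K_{k+r}-\mathcal K_k$. So \eqref{cs} gives
\begin{equation}\label{sum}
\sum_{k=1}^n\E_\theta\big[(\varphi_k(D_k)-\varphi_k^\theta(U_0,D_k))^2\big]
\le Cr\sum_{k=1}^n(\mathcal K_{k+r}-\mathcal K_k)+\frac Cn\le Cr^2\mathcal K_{n+r}+\frac Cn\le e^{C\ell_n}.
\end{equation}
By the Markov property, $X_n-B_n=\E_\theta[\varphi_k^\theta(U_{n-k},D_{n,k})\mid D_n]$ for each $k\le n$. Jensen's inequality yields
$$\E_\theta[(\hat X_n-X_n)^2]\le\frac1n\sum_{k=1}^n\E_\theta\big[(\varphi_k(D_{n,k})-\varphi_k^\theta(U_{n-k},D_{n,k}))^2\big].$$
The law of $(U_{n-k},I_{n-k})$ is at most $C$ times that of $(U_0,I_0)$. Thus each term is at most $C$ times the corresponding term in
\eqref{sum}, and the bound is proved on $\Theta_n$.

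Now let $\theta\in\Theta$, let $\theta'\in\Theta_n$ be in the same cell, and let $X_n'$ be the micro-price computed with $\theta'$. Since
$|\hat X_n-X'_n|\le2$,
$$\E_\theta[(\hat X_n-X_n')^2]\le\E_{\theta'}[(\hat X_n-X_n')^2]+C/n.$$
The expected total variation distance between the two conditional laws of $D_{2n}$ given $D_n$ is at most twice the distance between
the laws of $D_{2n}$. So \eqref{forecast} and \eqref{cs} give $\E_\theta[(X'_n-X_n)^2]\le Cr/n$, which completes the upper bound.

\paragraph{Lower bound in Theorem \ref{thmicro}.}
For $u\in[0,1]$, take $\sigma=1$, $\lambda_{i1}(y)=1+u(y-\frac12)$, $\lambda_{i2}(y)=1-u(y-\frac12)$, and $\lambda_{ij}=1$ for $j>2$.
Denote the micro-price by $X_n^u$. Let $\bar y$ and $v$ be the mean and variance of $U_n-\frac12$ given all of $D_n$ except $I_n$.
On $\mathcal A_n$ we have $v\ge c$. By Bayes' formula, the values of $X_n^u$ for $I_n=1$ and $I_n=2$ differ by
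$2uv/(1-u^2\bar y^2)$. For $u=0$, the type $I_n$ is uniform and independent of everything else. Hence
$\PP_0(|X_n^u-X_n^0|\ge c_1u)\ge c_1$ for some constant $c_1>0$.

The law of the price and the order times does not depend on $u$. Given these, the types are independent, so
$\KL(\PP_u,\PP_0)\le Cnu^2$. Choose $u=c/\sqrt n$ so that $\TV\le c_1/2$, and apply \eqref{two}. \qed

\paragraph{Proof of Theorem \ref{thh}.}
Fix a nonzero smooth $\psi$ supported in $(0,1)$, with $\int\psi=0$ and $|\psi'|\le1/2$. For $z\in\{0,1\}^M$, the function
$$h_z(y)=y+\tfrac12+M^{-1}\sum_{j=1}^Mz_j\psi(My-j+1)$$
is in $\mathcal H$. For $M\ge8$, there are at least $2^{M/8}$ words $z$ at mutual Hamming distance at least $M/8$
\cite[Lemma 2.9]{Ts}. The corresponding functions are $c/M$-separated in $L^2$. For some $M\le e^{C\ell_n}$, they outnumber the cells of
Proposition \ref{entropy}. Two of them then share a cell, and \eqref{two} gives the lower bound $cM^{-2}$. \qed

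\subsection{Proof of the upper bound in Theorem \ref{thoffset}}

We divide prices by $\sigma$. The volatility becomes one, the tick becomes $\kappa=1/\sigma\in[1/K,K]$, and the total intensity becomes
$\bar\lambda(y)=\lambda(\sigma y)$ for $y\in[0,\kappa)$. For a weight $f$, let $Gf(u)=\int_0^\infty f(s)g_s(u)ds$. For $u\ne0$ and $1\le\alpha\le\beta$,
\begin{equation}\label{transforms}
G\omega_\beta(u)=e^{-\beta|u|},\qquad G\tilde\omega(u)=|u|e^{-|u|},\qquad
G\omega_{\alpha,\beta}(u)=\frac{e^{-\beta|u|}}{1+e^{-\alpha|u|}}.
\end{equation}
The first formula is the Brownian resolvent, and the second follows by differentiating in $\beta$. For the third, write
$\sum_k(-1)^ka_k=\frac12a_0+\frac12\sum_k(a_{2k}-2a_{2k+1}+a_{2k+2})$. This gives
$$|\omega_{\alpha,\beta}(s)|\le\tfrac12\omega_\beta(s)+\tfrac\alpha2\int_\beta^\infty|\partial_\gamma^2\omega_\gamma(s)|d\gamma
\le C\beta e^{-\beta^2s/4}.$$
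The same bound applies to the remainders $\omega_{\alpha,\beta+2k\alpha}$ of the series, and justifies termwise integration.

The deterministic counterpart of $S_e$ is
$$\bar S_e(f_1,f_2)=\frac1\kappa\int_{[0,\kappa)^3}\bar\lambda(x)\bar\lambda(y)\bar\lambda(z)\,
Gf_1(\kappa+y-x)\,Gf_2(e\kappa+z-y)\,dx\,dy\,dz.$$
We define $A$, $A(\beta)$, $Q_k$, $\Delta$ and $u_+$ by replacing $S_e$ with $\bar S_e$ in Section \ref{stat}.
The bias is treated in Lemma \ref{bias} and the stochastic error in Lemma \ref{var}.

\begin{lemma}\label{bias}
We have $|u_+-m/\sigma|\le Cn^{-1/3}\log n$.
\end{lemma}

\begin{proof}
Let $\mathcal L(\beta)=\int_0^\kappa\bar\lambda(y)e^{-\beta y}dy$. By \eqref{transforms}, both $A$ and $A(\beta)$ are means of
$(\kappa-x)+y$ under a product law. The density of $x$ is proportional to $\bar\lambda(x)e^x$ in both cases. The density of $y$ is
proportional to $\bar\lambda(y)$ for $A$, and to $\bar\lambda(y)e^{-\beta y}$ for $A(\beta)$. Thus
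$A-A(\beta)=m/\sigma+(\log\mathcal L)'(\beta)$, and
\begin{equation}\label{exact}
\frac m\sigma=A-\frac1{\beta_0}\int_{\beta_0}^{2\beta_0}A(\beta)d\beta+\frac1{\beta_0}\log\frac{\mathcal L(\beta_0)}{\mathcal L(2\beta_0)}.
\end{equation}
Extend $\bar\lambda$ continuously to $[0,\infty)$ by a constant, and set
$$a=\bar\lambda(0),\qquad V(\beta)=\beta\int_0^\infty\bar\lambda(y)^2e^{-\beta y}dy,\qquad
v(\beta)=\frac{V(\beta)-V(2\beta)}{2a^2\beta}.$$
By A2, $V(\beta)=a^2+O(\beta^{-1})$, so $v(\beta)=O(\beta^{-2})$. The variance of $\bar\lambda$ under the exponential law of rate $\beta$ is
$O(\beta^{-2})$, so $(\beta\mathcal L(\beta))^2=V(\beta)+O(\beta^{-2})$. Therefore the last term in \eqref{exact} equals
\begin{equation}\label{last}
\frac{\log2}{\beta_0}+v(\beta_0)+O(\beta_0^{-3}).
\end{equation}

Now let $K\log n\le\alpha\le\beta\le4n^{1/6}$. Using \eqref{transforms} and symmetrizing in $(y,z)$, we find that
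$\bar S_0(\omega_\alpha,\omega_{\alpha,\beta})$ is the product of $\kappa^{-1}\int_0^\kappa\bar\lambda(x)e^{-\alpha(\kappa-x)}dx$ and
$$\mathcal E(\alpha,\beta)=\iint_{0<y<z<\kappa}\bar\lambda(y)\bar\lambda(z)e^{-\alpha y-\beta(z-y)}dy\,dz.$$
So $Q_k=\mathcal E(\alpha,k\beta)/\mathcal E(\alpha,\beta)$, and A2 gives $\alpha\beta\,\mathcal E(\alpha,\beta)=a^2+O(\alpha^{-1})$.

Dropping the constraint $z<\kappa$ changes $\mathcal E$ by at most $Ce^{-\alpha\kappa/2}/(\alpha\beta)\le C/(\alpha\beta^3)$.
Replacing $\bar\lambda(y)\bar\lambda(z)$ by $\frac12(\bar\lambda(y)^2+\bar\lambda(z)^2)$ also changes it by at most $C/(\alpha\beta^3)$,
since these two expressions differ by $O((z-y)^2)$. The resulting integral is explicit, and we obtain
$$2\beta(\beta-\alpha)\mathcal E(\alpha,\beta)=(2\beta-\alpha)\frac{V(\alpha)}\alpha-V(\beta)+O\Big(\frac1{\alpha\beta}\Big).$$
Apply the operator $\nabla F(\beta)=2F(\beta)-3F(2\beta)+F(4\beta)$ at $(\alpha,\beta)=(\alpha_j,\beta_j)$, $j<J$. It annihilates affine
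functions of $\beta$, and it turns the left side into $-4\alpha\beta^2\mathcal E(\alpha,\beta)\Delta(\alpha,\beta)$.
Since $\nabla V(\beta)=O(\beta^{-1})$,
$$\Delta(\alpha_j,\beta_j)=\frac{\nabla V(\beta_j)}{4a^2\beta_j}+O\Big(\frac1{\alpha_j\beta_j^2}\Big)
=v(\beta_j)-v(\beta_{j+1})+O(n^{-1/3}).$$
We sum over $j<J$. As $J\le C\log n$, $|v(\beta_J)|\le C\alpha_Jn^{-1/3}\le Cn^{-1/3}\log n$ and $\beta_0^{-3}=n^{-1/3}$, the lemma follows from
\eqref{exact} and \eqref{last}.
\end{proof}

\begin{lemma}\label{var}
Let $\alpha,\beta\ge1$, $|f_1(s)|\le C\alpha e^{-\alpha^2s/4}$ and $|f_2(s)|\le C\beta e^{-\beta^2s/4}$. Then
$\E[(S_e-\bar S_e)^2]\le C/(n\alpha)$. If $e\ne0$, the bound $C/(n\beta)$ holds as well.
\end{lemma}

\begin{proof}
Under A2 the total flow is a Cox process, and $Y$ is stationary. So $\E[S_e]$ is obtained from $\bar S_e$ by inserting the factor
$(1-(s+s')/T)_+$ in the integral over the two time lags $s,s'$. This gives $|\E[S_e]-\bar S_e|\le C/(T\alpha\beta)$.

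Write $TS_e=\sum_{r\ge0}\sum_{0\le k\le T}F_{k,r}$, where $F_{k,r}$ collects the triples whose first time is in $[k,k+1)$ and whose last
time is in $[k+r,k+r+1)$. Let $\bar N$ be the number of Poisson points in $[k,k+r+1)$. By the Cauchy--Schwarz inequality, $F_{k,r}^2$ is at
most $\bar N^3$ times the sum of the squared terms, which we extend to all triples of Poisson points. The integer part of the price differs
at two times $s$ apart with probability at most $C\sqrt s$. The Mecke formula for the Poisson process then gives
$$\E[F_{k,r}^2]\le C\,\E[(\bar N+3)^3]\iint_{s+s'\ge r-1}f_1(s)^2f_2(s')^2\sqrt s\,ds\,ds'\le\frac{C(r+1)^3e^{-r/4}}\alpha.$$
If $e\ne0$, we may use $\sqrt{s'}$ instead of $\sqrt s$, which replaces $\alpha$ by $\beta$.

The variable $F_{k,r}$ is $\mathcal F_{k+r+1}$-measurable, and $\E[F_{k',r}\mid\mathcal F_{k'}]$ is a function of $Y_{k'}$. The semigroup of $Y$
contracts centered functions in $L^2$ by the factor $e^{-2\pi^2\sigma^2t}$. Hence the correlation of $F_{k,r}$ and $F_{k',r}$ is at most
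$e^{-c(|k-k'|-r-1)_+}$ in absolute value, and
$$\mathrm{Var}\Big(\sum_kF_{k,r}\Big)\le CT(r+1)\max_k\E[F_{k,r}^2].$$
Summing the standard deviations over $r$ completes the proof.
\end{proof}

If $y>0$ and $x/y\in[0,2K]$, the projected ratio $\hat x/\hat y$ differs from $x/y$ by at most $C(|\hat x-x|+|\hat y-y|)/y$. This is seen by
separating the cases $|\hat y-y|\le y/2$ and $|\hat y-y|>y/2$. The ratios $A$, $A(\beta)$ and $Q_k$ lie in $[0,2K]$, and their denominators are at
least $c$, $c\beta^{-2}$ and $c\alpha^{-2}\beta^{-1}$ respectively. By Lemma \ref{var}, the $L^2$ errors of $\hat A$, $\hat A(\beta)$ and
$\hat\Delta(\alpha_j,\beta_j)$ are therefore at most
$$Cn^{-1/2},\qquad C(\beta^3/n)^{1/2},\qquad C(\alpha_j\beta_j^2/n)^{1/2}.$$
For $\beta\in[\beta_0,2\beta_0]$, all three are $O(n^{-1/3})$. With Lemma \ref{bias}, we get $\|\hat u_+-m/\sigma\|_{L^2}\le Cn^{-1/3}\log n$.

The price $-P$ has integer part $-B_k-1$ at the order times, and its total intensity is $\lambda(1-\cdot)$, whose offset is $1-m$. So the same
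bound holds for $\hat u_--(1-m)/\sigma$. One more use of the inequality for ratios, together with $\PP(\tau_n\le T)\le e^{-cn}$, gives the result. \qed

\subsection{Proof of the lower bound in Theorem \ref{thoffset}}

\paragraph{Step 1: shifting the grid.}
Let $h_0(x)=x+1/2$, $w=n^{-1/6}$ and $\delta=c_0w^2$, where $c_0$ is small. The constants below do not depend on $c_0$. Fix a smooth $\phi$
supported in $(1,2)$ with $\int\phi=1$ and $\int t\phi(t)dt=0$, and put $\phi_w=w^{-1}\phi(\cdot/w)$. Let $\zeta$ be the Dirac mass at zero
minus $\phi_w(t)dt$. This signed measure annihilates affine functions. So for $q\in\{0,2\}$, by Taylor's formula, there is a positive measure
$\nu$ on $[0,2w]$, depending on $q$, such that
\begin{equation}\label{zeta}
\Big|\int f\,d\zeta\Big|\le\int|f^{(q)}|\,d\nu,\qquad\nu([0,2w])\le Cw^q.
\end{equation}
For $\epsilon\in[0,\delta]$, define
$$k_\epsilon(x)=h_0(x)\mathbb I_{[\epsilon,1+\epsilon)}(x)+\int_0^\epsilon\big[h_0(u)\phi_w(x-u)-h_0(1+u)\phi_w(1+u-x)\big]du.$$
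The integral term is supported inside $(\epsilon,1+\epsilon)$, and its derivative is at most $Cc_0$ in absolute value. For continuous $f$,
\begin{equation}\label{deriv}
\frac d{d\epsilon}\int fk_\epsilon=-a\int f(\epsilon+t)\zeta(dt)+b\int f(1+\epsilon-t)\zeta(dt),
\qquad a=h_0(\epsilon),\quad b=h_0(1+\epsilon).
\end{equation}
In particular, $\int k_\epsilon$ and $\int xk_\epsilon(x)dx$ are constant. Thus, for $c_0$ small, $h_\epsilon=k_\epsilon(\cdot+\epsilon)$ defines an
element of $\mathcal H$, with endpoint values $a$ and $b$, and
$$m_{h_\epsilon}=m_{h_0}-\epsilon.$$
By \eqref{two}, it suffices to show that the laws of $D_n$ under $h_0$ and $h_\delta$ are within $1/2$ in total variation.

We ignore the types. Let $\mathbb Q_\epsilon$ be the law of the times and labels of the first $N$ Poisson points, when a point where the price is $x$
receives the label $j\in\mathbb Z$ with probability $e_j(x)=k_\epsilon(x-j)/\rho$, and the label $*$ with probability $e_*(x)=1-\sum_je_j(x)$.
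The points with integer labels form the order flow of the model $h_\epsilon$, with efficient price $P-\epsilon$ and best bids given by the labels.
Only the initial law differs, by $\epsilon$ in total variation. It is therefore enough to prove that
\begin{equation}\label{goal}
H^2(\mathbb Q_0,\mathbb Q_\delta)\le C\delta^2(nw^2+1),
\end{equation}
since the right side is at most $Cc_0^2$.

\paragraph{Step 2: independent blocks.}
For $i\ge1$, we call $\{t_i,t_{i+1}\}$ a \emph{pair} if $s_i\le r$, where $r=\frac12\min(s_{i-1},s_{i+1},1)$. Its window is $(t_i-r,t_{i+1}+r)$.
A point $t_i$ which belongs to no pair is a \emph{single}, with window $(t_i-r,t_i+r)$, where now $r=\frac12\min(s_{i-1},s_i,1)$.
Pairs and singles are called blocks. They partition the points, and their windows are disjoint.

We reveal all the times and the price outside the windows. Their law does not depend on $\epsilon$, and given them, the labels of different
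blocks are independent. If $\pi_\epsilon$ is the conditional law of the labels of a block, and a dot denotes the derivative in $\epsilon$, then
$$H^2(\pi_0,\pi_\delta)\le\frac\delta4\int_0^\delta\sum_{\text{labels}}\frac{\dot\pi_\epsilon^2}{\pi_\epsilon}\,d\epsilon.$$
Let $\mathcal I$ be the expectation of $\sum\dot\pi_\epsilon^2/\pi_\epsilon$ given the times. The next lemma is the key estimate.

\begin{lemma}\label{fisher}
Uniformly in $\epsilon$, we have $\mathcal I\le Cr^{-1/2}\min(1,w^4/s^2)$ for a pair with inner gap $s$, and
$\mathcal I\le Cr^{-1/2}\min(1,w^4/r^2)$ for a single.
\end{lemma}

\begin{proof}
Fix $\epsilon$ and $q\in\{0,2\}$, and translate prices by $\epsilon$. Then $\rho e_j=h_\epsilon(\cdot-j)$ on $C_j=[j,j+1]$, and $e_j=0$ elsewhere.
Set $C_*=\R$, so that $c\le e_l\le1$ on $C_l$ for every label $l$. Let $\nu_j$ be the sum of the images of $\nu$ under $t\mapsto j+t$ and
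$t\mapsto j+1-t$, and $\nu_*=\sum_j\nu_j$. By \eqref{zeta} and \eqref{deriv}, the derivative $\dot e_l$ is a signed measure satisfying
$|\int f\,d\dot e_l|\le C\int|f^{(q)}|d\nu_l$, and $\nu_l$ is carried by $C_l$.

Consider a pair, so that $s\le r\le1/2$. Let $x,x'$ be the prices at the ends of its window, and
$$\gamma(y,z)=g_r(y-x)g_r(x'-z),\qquad\Gamma=\gamma\,g_s(z-y),\qquad
R=1+\frac{|y-x|+|x'-z|}{\sqrt r}+\frac{|z-y|}{\sqrt s}.$$
Since $x$ is uniform modulo one,
$$\mathcal I=\sum_{l,l'}\int_0^1dx\int_\R dx'\ \frac{\dot p_{ll'}^{\,2}}{p_{ll'}},\qquad
p_{ll'}=\iint\Gamma(y,z)e_l(y)e_{l'}(z)\,dy\,dz.$$
We say that $(l,l')$ is a \emph{crossing} if $l$ and $l'$ are distinct integers.

\emph{Lower bound on $p_{ll'}$.} Let $(y,z)\in C_l\times C_{l'}$. If $y$ and $z$ move by at most $\sqrt r$ while $z-y$ moves by at most $\sqrt s$,
then $\Gamma$ is multiplied by at least $e^{-CR}$. The points of $C_l\times C_{l'}$ reached in this way have area at least $cs$. They have area at
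least $c\sqrt{rs}$ if one label is $*$, or if $l=l'$ and $|z-y|\le1/2$, because $y$ and $z$ can then be translated together.
If $|z-y|>1/2$, then $s\ge\sqrt{rs}/(2R)$. Hence, at every $(y,z)\in C_l\times C_{l'}$,
\begin{equation}\label{plow}
p_{ll'}\ge cs\,\Gamma e^{-CR}\ \text{ for a crossing},\qquad p_{ll'}\ge c\sqrt{rs}\,\Gamma e^{-CR}\ \text{ otherwise}.
\end{equation}

\emph{Upper bound on $\dot p_{ll'}$.} Let $M_{ll'}$ be the measure $\nu_l(dy)dz+dy\,\nu_{l'}(dz)$ on $C_l\times C_{l'}$. The derivatives of order $q$
of $\Gamma$ are bounded by $Cs^{-q/2}R^2\Gamma$. The product rule thus gives
\begin{equation}\label{pup}
|\dot p_{ll'}|\le Cs^{-q/2}\int\Gamma R^2\,dM_{ll'}.
\end{equation}
We claim that for a crossing, a cancellation improves this to
\begin{equation}\label{gain}
|\dot p_{ll'}|\le Cs^{-q/2}\sqrt{s/r}\int\Gamma R^4\,dM_{ll'}.
\end{equation}
Where $|z-y|\ge1/2$, we have $1\le2\sqrt{s/r}\,R$, and no cancellation is needed. This leaves adjacent labels, and the two terms of $\dot p_{ll'}$
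located at their common boundary. By symmetry we may take $(l,l')=(-1,0)$. The sum of these two terms is
$$\rho^{-2}\int_0^1du\int\zeta(dt)\ g_s(t+u)\,(\Phi_1-\Phi_2),\qquad
\Phi_1=b\,h_\epsilon(u)\gamma(-t,u),\quad\Phi_2=a\,h_\epsilon(1-u)\gamma(-u,t).$$
The points $(-t,u)$ and $(-u,t)$ differ by $t-u$ in each coordinate, and $|t-u|\le t+u\le\sqrt sR$. In particular, the values of $R$ at these
points are within a factor three. Since $h_\epsilon(0)=a$ and $h_\epsilon(1)=b$,
$$|\log(\Phi_1/\Phi_2)|\le Cu+C|t-u|R/\sqrt r\le C\sqrt{s/r}\,R^2.$$
Therefore $|\Phi_1-\Phi_2|\le C\sqrt{s/r}\,R^2(\Phi_1+\Phi_2)$. Now apply \eqref{zeta} in the variable $t$. The last bound handles the term where
all the derivatives fall on $g_s$. In the other terms, at least one derivative falls on $\gamma$, where it costs $r^{-1/2}$ instead of $s^{-1/2}$.
This proves \eqref{gain}.

\emph{Integration.} Since $r^{-1/2}\le(rs)^{-1/4}$, the bounds \eqref{plow}--\eqref{gain} give, for all labels,
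$$\frac{|\dot p_{ll'}|}{\sqrt{p_{ll'}}}\le Cs^{-q/2}(rs)^{-1/4}\int\sqrt\Gamma\,e^{CR}\,dM_{ll'}.$$
As a function of $(x,x')\in[0,1]\times\R$, the integrand has $L^2$ norm at most $Cs^{-1/4}e^{-|y|-|z-y|/\sqrt s}$. Moreover,
$\sum_{l,l'}M_{ll'}=4(\nu_*(dy)dz+dy\,\nu_*(dz))$, and $\nu_*$ has mass at most $Cw^q$ on each unit interval. Minkowski's inequality yields
$$\sqrt{\mathcal I}\le Cs^{-q/2}(rs)^{-1/4}\,w^qs^{1/4}=Cr^{-1/4}(w^2/s)^{q/2}.$$
Taking $q=0$ and $q=2$ proves the bound for a pair.

For a single, set $\Gamma(y)=g_r(y-x)g_r(x'-y)$, $R=1+(|y-x|+|x'-y|)/\sqrt r$ and $p_l=\int\Gamma e_l$. As above,
$p_l\ge c\sqrt r\,\Gamma e^{-CR}$ at every $y\in C_l$, and $|\dot p_l|\le Cr^{-q/2}\int\Gamma R^2d\nu_l$. The $L^2$ norm of $\sqrt\Gamma e^{CR}$ is at
most $Ce^{-|y|}$. Minkowski's inequality gives $\sqrt{\mathcal I}\le Cr^{-1/4}(w^2/r)^{q/2}$.
\end{proof}

\paragraph{Step 3: summing over the blocks.}
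For a given $i$, the gap $s_i$ is independent of $r=\frac12\min(s_{i-1},s_{i+1},1)$, and $\E[r^{-1/2}]\le C$. So the expected contribution of a pair
starting at $t_i$ is at most
$$C\int_0^\infty\min(1,w^4/s^2)\,ds\le Cw^2.$$
Suppose that $t_i$, $i\ge2$, is a single with $r\le v<1/4$. Then one of its two gaps is at most $2v$. Since this gap does not define a pair, a gap
next to it is smaller than $4v$. This has probability at most $Cv^2$. Summing over dyadic $v\le1$, the expected contribution of this single is at most
$$C\sum_vv^{3/2}\min(1,w^4/v^2)\le Cw^3.$$
The point $t_1$ contributes at most $C$. Adding up the blocks which meet $t_1,\dots,t_N$ gives \eqref{goal}. \qed

\subsection{Proof of Theorem \ref{thprice}}

Since $\hat P_n-\Pi_n=(\hat X_n-X_n)+(\hat m_n-m)$, the upper bound follows from Theorems \ref{thmicro} and \ref{thoffset}.
Conversely, any estimator $\tilde P_n$ provides an estimator $\tilde m=\tilde P_n-\hat X_n$ of the offset, and by Theorem \ref{thmicro},
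$$\E_h[(\tilde m-m)^2]\le2\mathcal R_h(\tilde P_n)+2e^{C\ell_n}/n.$$
The last term is $o(n^{-2/3})$, so the lower bound follows from that of Theorem \ref{thoffset}. \qed

\end{document}
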